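# Spectral Target Encoding under the Beta-Binomial Model: a Sharp Convergence Threshold and Asymptotic Quadratic Optimality

Claude

*Autonomous unpublished manuscript*

## Abstract

Bouayad and Mihelich proposed an iterative algorithm, spectral inference, for fitting the hierarchical beta-binomial model. Their main theorem asserts convergence to a unique limit from every initial estimate. We show that this assertion is false as stated, and we determine exactly when it holds with high probability. Suppose that the data follow the model with fixed parameters, and that the number $m$ of categories observed at least twice tends to infinity. Then the assertion holds with probability tending to one if and only if the number of observations outside the largest category is of larger order than the square root of the sample size.

When the initial concentration is bounded, no condition on the category sizes is needed. For any fixed non-degenerate prior, the algorithm then converges geometrically outside an event of probability exponentially small in $m$. For a beta prior, and outside the same event, its limit attains the mean squared error of the best quadratic unbiased estimator of the first two prior moments, up to a factor $1+O(m^{-1/2})$. This answers, in asymptotic form, their question on the optimality of complete inference.

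## 1 Introduction

Categorical variables with thousands of levels are routine in supervised learning, and most predictors need them converted into numbers. *Target encoding* does so by estimating the mean of the target within each category (Micci-Barreca, 2001). Rare categories give noisy means, so these are shrunk towards a common value. For a binary target, the *hierarchical beta-binomial model* (HBBM) describes the shrinkage through a prior mean $\mu$ and a concentration $\nu$.

Bouayad and Mihelich, hereafter BM, estimate both parameters by repeatedly matching the first two moments of the prior to those of the average posterior. Their theorem 3.3 asserts that this *spectral inference* converges, from any initial estimate, to the unique solution of its fixed-point equations. Their theorem 3.1 states that, when $\nu$ is known, the limit is the best linear unbiased estimator (BLUE). They ask whether optimality extends to *complete* inference, where $\nu$ is unknown.

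Moment estimation for such models has a long history. Optimal quadratic estimating equations are due to Crowder (1987) and Godambe and Thompson (1989). They were applied to proportions by Paul and Islam (1998) and to small-area estimation by Ghosh and Maiti (2004). Moore (1986) proved that moment estimators are asymptotically normal, and that estimating the dispersion leaves the asymptotic covariance of the mean parameters unchanged. In credibility theory, De Vylder (1981) studied optimal estimators whose weights depend on the unknown parameters, and Dubey and Gisler (1981) analysed a scalar iteration for such an estimator.

More recently, Chen and Lei (2025) obtained regret bounds for binomial shrinkage when the category sizes lie between two and a constant. Hernández (2026) showed that the beta likelihood fit recovers the first two moments of a general prior when all sizes are at most two. These works do not study the iteration of BM. Real categorical variables also mix singletons with very large categories, which calls for guarantees that are uniform in the sizes.

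### Main contributions and results

We first show that the convergence theorem of BM cannot hold for all data. The iterates may diverge, and they may have two different limits inside the parameter space. We replace it with three theorems for random data drawn from a fixed prior. Below, $n$ is the sample size, $J$ the number of categories, $m$ the number of categories observed at least twice, and $R$ the number of observations outside the largest category.

- **A rate for arbitrary sizes** (theorem 3.4). For any non-degenerate prior, with probability $1-O(e^{-cm})$, all initial estimates of bounded concentration lead to one limit. The error after $t$ iterations is $O(e^{-ctm/J})$.
- **A sharp threshold** (theorem 3.6). Under the HBBM, as $m\to\infty$, the full conclusion of BM holds with probability tending to one if and only if $R/\sqrt n\to\infty$.
- **Optimality of complete inference** (theorem 4.1). Under the HBBM, on the event of theorem 3.4, the limit agrees to first order with the best quadratic unbiased estimator. Each encoding attains the Bayes risk up to a factor $1+O(1/m)$.

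The quadratic optimum itself belongs to the classical theory cited above. Our contribution is to show that the algorithm reaches it, with error bounds that do not depend on the category sizes.

### Organisation of the paper

Section 2 sets out the model and the algorithm. Section 3 states the convergence results, and section 4 the efficiency results. All proofs are in the supplementary material that follows the references.

### General notations

We write $P$, $\mathbb E$ and $\mathrm{Var}$ for probability, expectation and variance, and $\mathbf 1_{\mathcal E}$ for the indicator of an event. A prime marks the value of a quantity after one iteration. The letters $c$ and $C$ denote positive constants that may change from line to line. They never depend on the number or the sizes of the categories.

## 2 Bayesian target encoding

A *design* is a deterministic list of category sizes $n_1\ge\dots\ge n_J\ge1$. We put
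$$n=\sum_j n_j,\qquad R=n-n_1,\qquad m=|\{j:n_j\ge2\}|,\qquad \omega=m/J,$$
and we assume $m\ge1$. Category $j$ contains $a_j$ ones and $b_j=n_j-a_j$ zeros. We write
$$\bar a_j=\frac{a_j}{n_j},\qquad \bar A=\frac1J\sum_j\bar a_j,\qquad g_j=\frac{a_jb_j}{n_j(n_j-1)}\quad(j\le m).$$

In probabilistic statements, $\pi_1,\dots,\pi_J$ are independent draws from a prior $G$ on $[0,1]$. Given these, the observations are independent Bernoulli variables, with parameter $\pi_j$ in category $j$. We put
$$\mu_*=\mathbb E\pi_j,\qquad v_*=\mathrm{Var}\,\pi_j,\qquad h_*=\mathbb E[\pi_j(1-\pi_j)],\qquad \nu_*=h_*/v_*.$$
We assume that $G$ is *non-degenerate*, meaning that $v_*>0$ and $h_*>0$. The HBBM is the case where $G$ is the beta distribution with shape parameters $\nu_*\mu_*$ and $\nu_*(1-\mu_*)$. Given $\pi_j$, the statistics $\bar a_j$ and $g_j$ have means $\pi_j$ and $\pi_j(1-\pi_j)$.

To a point $(\mu,\nu)$ of the parameter space $\Theta=(0,1)\times(0,\infty)$ we attach
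$$v=\frac{\mu(1-\mu)}{\nu+1},\qquad h=\nu v,\qquad \kappa=\frac{(1-2\mu)\nu}{\nu+2},\qquad p_j=\frac{a_j+\nu\mu}{n_j+\nu}.$$
The number $p_j$ is the encoding of category $j$. One iteration of algorithm 2 of BM reads
$$\mu'=\frac1J\sum_jp_j,\qquad h'=\frac1J\sum_j\frac{(n_j+\nu)\,p_j(1-p_j)}{n_j+\nu+1},\qquad v'=\mu'(1-\mu')-h',\qquad \nu'=\frac{h'}{v'}. \tag{1}$$
This maps $\Theta$ into itself, because
$$Jv'=\sum_j(p_j-\mu')^2+\sum_j\frac{p_j(1-p_j)}{n_j+\nu+1}>0. \tag{2}$$
We call the sequence of iterates $(\mu_t,\nu_t)_{t\ge0}$ an *orbit*. The fixed points of (1) are the solutions of system (15) of BM, where the $\nu$ in their first equation is read as the limit estimate.

We shall use the weights
$$z_j=\frac{n_j}{n_j+\nu},\qquad w_j=\frac{n_j(n_j-1)}{(n_j+\nu)(n_j+\nu+1)},\qquad Z=\sum_jz_j,\qquad W=\sum_jw_j,$$
and the weighted means
$$M(\nu)=\frac1Z\sum_jz_j\bar a_j,\qquad L(\nu)=\frac1W\sum_{j\le m}w_j\bar a_j,\qquad H(\nu)=\frac1W\sum_{j\le m}w_jg_j.$$
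Both $z_j$ and $w_j$ are non-increasing in $j$, and $w_j<z_j$. They are the first two non-trivial eigenvalues of the beta-binomial Gibbs sampler (Diaconis et al., 2008).

## 3 Convergence of spectral inference

We begin with fixed data.

**Proposition 3.1.**

*(i) If $a_j=b_j=1$ for all $j$, then $\nu_t=\nu_0+2t$, and there is no fixed point.*

*(ii) Take fourteen categories whose counts $(a_j,b_j)$ are $(520,480)$, $(480,520)$, six times $(2,0)$ and six times $(0,2)$. Then there are at least three fixed points. The orbit of $(1/2,1)$ converges to a point with $0<\nu<1$, and the orbit of $(1/2,10)$ converges to a point with $10<\nu<1664$.*

For equal sizes, convergence to a unique limit can be restored by allowing the values $\nu=0$ and $\nu=\infty$.

**Proposition 3.2.** *Suppose that all categories have the same size, at least two, and that $0<\bar A<1$. Let $\bar g$ be the mean of the $g_j$. Along every orbit, $\mu_t\to\bar A$. Moreover, $\nu_t\to\bar g/(\bar A(1-\bar A)-\bar g)$ if $\bar g<\bar A(1-\bar A)$, and $\nu_t\to\infty$ otherwise.*

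**Remark 3.3.** *By proposition 3.1(ii), no such convention restores uniqueness for unequal sizes.*

We therefore turn to random data. The first theorem covers every design, and applies in particular to the initial estimate $(1/2,1)$ recommended by BM.

**Theorem 3.4.** *Fix a non-degenerate prior and a number $B>\nu_*$. There are constants $c,C$, depending only on $\mu_*,\nu_*,B$, with the following property. For every design, there is an event $\mathcal E$, determined by the counts and of probability at least $1-Ce^{-cm}$, on which:*

*(i) there is exactly one fixed point $(\hat\mu,\hat\nu)$ in $(0,1)\times(0,B]$;*

*(ii) every orbit starting in $(0,1)\times(0,B]$ satisfies*
$$|\mu_t-\hat\mu|+|\nu_t-\hat\nu|\le Ce^{-ctm/J}\qquad(t\ge0).$$

*Moreover, $\mathbb E\big[\mathbf 1_{\mathcal E}\big(|\hat\mu-\mu_*|+|\hat\nu-\nu_*|\big)^2\big]\le C/m$.*

**Remark 3.5.** *On $\mathcal E$, accuracy $\delta\le1/2$ is reached in $O((J/m)\log(1/\delta))$ iterations, each of cost $O(J)$. The factor $J/m$ cannot be removed: the proof shows that $h_t$ moves by only $O(m/J)$ per iteration when $\mu_0=\bar A$.*

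We now remove the bound on $\nu_0$. Let $\mathcal U$ be the event that all orbits converge to one and the same point of $\Theta$. On $\mathcal U$ this point is the only fixed point, so $\mathcal U$ is exactly the conclusion asserted by BM.

**Theorem 3.6.** *Assume the HBBM with fixed parameters, and consider a sequence of designs with $m\to\infty$. Then*
$$P(\mathcal U)\to1\quad\Longleftrightarrow\quad R/\sqrt n\to\infty.$$
*If $R/\sqrt n\to0$, then, with probability tending to one, there is a non-empty open set of initial estimates from which $\nu_t\to\infty$.*

The condition holds, for instance, whenever the largest category contains at most 99% of the observations. It places no restriction on the proportion of singletons.

## 4 Statistical efficiency

We assume the HBBM in this section. The pair $(\mu,h)$ is a linear reparametrisation of the first two prior moments. No linear estimator of $h$ is unbiased, so the natural counterpart of the BLUE is quadratic.

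We call an estimator *quadratic unbiased* if it is a polynomial of degree at most two in the $n$ binary observations, and is unbiased at every point of $\Theta$. As with the BLUE, the coefficients that minimise the variance depend on the true parameters. Let $\kappa_*$ be the value of $\kappa$ at $(\mu_*,\nu_*)$, and put
$$\tilde\mu=M(\nu_*),\qquad \tilde h=H(\nu_*)+\kappa_*\big(M(\nu_*)-L(\nu_*)\big).$$
The statistic $\tilde\mu$ is the BLUE that BM obtain when $\nu$ is known.

**Theorem 4.1.** *Assume the HBBM. Let $\mathcal E$ and $(\hat\mu,\hat\nu)$ be as in theorem 3.4, and let $\hat h$ and $\hat\pi_j$ be the values of $h$ and $p_j$ at $(\hat\mu,\hat\nu)$. Let $\ell=\lambda_1\mu+\lambda_2h$ be a non-zero linear form, with values $\ell_*$, $\tilde\ell$ and $\hat\ell$ at $(\mu_*,h_*)$, $(\tilde\mu,\tilde h)$ and $(\hat\mu,\hat h)$. The following hold for every design, with $C$ depending only on $\mu_*,\nu_*,B$.*

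*(i) Among quadratic unbiased estimators of $\ell$, the estimator $\tilde\ell$ has the least variance at $(\mu_*,\nu_*)$. This variance is*
$$V=\frac{(\lambda_1+\kappa_*\lambda_2)^2v_*}{Z(\nu_*)}+\frac{\lambda_2^2\rho_*}{W(\nu_*)},\qquad \rho_*=\mathrm{Var}\big(\pi_j(1-\pi_j)-\kappa_*\pi_j\big).$$

*(ii) The limit of the algorithm satisfies*
$$\mathbb E\big[\mathbf 1_{\mathcal E}(\hat\ell-\tilde\ell)^2\big]\le\frac Cm\,V,\qquad \mathbb E\big[\mathbf 1_{\mathcal E}(\hat\ell-\ell_*)^2\big]\le\Big(1+\frac C{\sqrt m}\Big)V.$$
*Along any sequence of designs with $m\to\infty$, the variable $(\hat\ell-\ell_*)/\sqrt V$ converges in law to a standard normal, however $\hat\ell$ is defined outside $\mathcal E$.*

*(iii) For every category $j$,*
$$\mathbb E\big[\mathbf 1_{\mathcal E}(\hat\pi_j-\pi_j)^2\big]\le\Big(1+\frac C{mn_j}\Big)\frac{h_*}{n_j+\nu_*}.$$
*Here $h_*/(n_j+\nu_*)$ is the least mean squared error of any estimator of $\pi_j$, even one that knows $\mu_*$ and $\nu_*$.*

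**Remark 4.2.** *Since $\tilde\ell$ is unbiased, $V$ is at least the Cramér–Rao bound. Spectral inference therefore has no first-order advantage over an estimator that attains this bound.*

## Conclusion and further directions

Spectral inference does not converge to a unique limit on every dataset. Under the HBBM with $m\to\infty$, it does so with high probability exactly when $R/\sqrt n\to\infty$. From a bounded initial concentration it succeeds with high probability for all such designs, and its limit is asymptotically as accurate as the best quadratic unbiased estimator.

We have not decided whether every orbit converges, possibly to the boundary of $\Theta$, on every dataset with unequal sizes. The limit of $P(\mathcal U)$ when $R$ is of order $\sqrt n$ also remains to be computed.

## References

A. Bouayad and M. Mihelich. Spectral target encoding. Manuscript.

Y. Chen and L. Lei. Compound estimation for binomials. arXiv:2512.25042, 2025.

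M. Crowder. On linear and quadratic estimating functions. *Biometrika*, 74, 1987.

F. De Vylder. Practical credibility theory with emphasis on optimal parameter estimation. *ASTIN Bulletin*, 12, 1981.

P. Diaconis, K. Khare, and L. Saloff-Coste. Gibbs sampling, exponential families and orthogonal polynomials. *Statistical Science*, 23, 2008.

A. Dubey and A. Gisler. On parameter estimators in credibility. *Mitteilungen der Vereinigung Schweizerischer Versicherungsmathematiker*, 1981.

M. Ghosh and T. Maiti. Small-area estimation based on natural exponential family quadratic variance function models and survey weights. *Biometrika*, 91, 2004.

V. P. Godambe and M. E. Thompson. An extension of quasi-likelihood estimation. *Journal of Statistical Planning and Inference*, 22, 1989.

D. G. Hernández. When is simple target encoding optimal? arXiv:2611.37578, 2026.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 1963.

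D. Micci-Barreca. A preprocessing scheme for high-cardinality categorical attributes in classification and prediction problems. *ACM SIGKDD Explorations Newsletter*, 3, 2001.

D. F. Moore. Asymptotic properties of moment estimators for overdispersed counts and proportions. *Biometrika*, 73, 1986.

S. R. Paul and A. S. Islam. Joint estimation of the mean and dispersion parameters in the analysis of proportions: a comparison of efficiency and bias. *Canadian Journal of Statistics*, 26, 1998.

R. E. Tarone. Testing the goodness of fit of the binomial distribution. *Biometrika*, 66, 1979.

# Supplementary material

We use two standard tools. The first is the maximal inequality of Hoeffding (1963): if the $\xi_j$ are independent and centred, and $\xi_j$ lies in an interval of length $l_j$, then
$$P\Big(\max_k\sum_{j\le k}\xi_j\ge x\Big)\le\exp\Big(-2x^2\Big/\sum_jl_j^2\Big)\qquad(x>0).$$
The second is summation by parts: $\sum_{j\le k}c_j\xi_j=\sum_{i\le k}(c_i-c_{i+1})\sum_{j\le i}\xi_j$, with $c_{k+1}=0$. For non-negative, non-increasing weights it gives
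$$\Big|\sum_{j\le i}\xi_j\Big|\le\varepsilon i+K\ \text{ for all } i\quad\Longrightarrow\quad\Big|\sum_jc_j\xi_j\Big|\le\varepsilon\sum_jc_j+Kc_1. \tag{3}$$

## A Identities and fixed data

Put $\Delta=\mu'-\mu$ and $D=J(\nu-\nu')v'$. Thus $\nu$ decreases exactly when $D>0$. For $j\le m$, put
$$s_j=\mu^2+(1-2\mu)\bar a_j-g_j=(\bar a_j-\mu)^2-\frac{\bar a_j(1-\bar a_j)}{n_j-1}.$$
Replacing $(\bar a_j,g_j)$ by $(\mu_*,h_*)$ in the first expression gives $v_*+(\mu-\mu_*)^2$.

**Lemma A.1.** *For all data and all $(\mu,\nu)\in\Theta$,*
$$\Delta=\frac ZJ(M-\mu),\qquad h'-h=\kappa\Delta+\frac WJ\big[H-h-\kappa(L-\mu)\big], \tag{4}$$
$$D=\nu\sum_j(p_j-\mu')^2-\sum_j\frac{n_jp_j(1-p_j)}{n_j+\nu+1}, \tag{5}$$
$$D=J(\kappa\Delta-\nu\Delta^2)+(\nu+1)\sum_{j\le m}w_j\big[h+\kappa(\bar a_j-\mu)-g_j\big], \tag{6}$$
$$D\ge(\nu+1)\sum_{j\le m}w_js_j-3W-J|\Delta|-\nu J\Delta^2. \tag{7}$$
*Moreover, $\nu'\le\nu+n_1$, and $\sum_tZ(\nu_t)/J=\infty$ along every orbit.*

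*Proof.* The first identity in (4) follows from $p_j-\mu=z_j(\bar a_j-\mu)$. With $N=n_j+\nu$, the second is the average over $j$ of
$$\frac{Np_j(1-p_j)}{N+1}-h-\kappa(p_j-\mu)=w_j\big[g_j-h-\kappa(\bar a_j-\mu)\big], \tag{8}$$
where the right side is zero if $n_j=1$. To check (8), multiply the difference of its two sides by $N(N+1)$. The result is
$$\nu\big[a_j(1-\mu)+b_j\mu\big]+\nu^2\mu(1-\mu)-h(\nu+1)(2n_j+\nu)-\kappa(\nu+2)(a_j-n_j\mu).$$
This vanishes because $a_j(1-\mu)+b_j\mu=(1-2\mu)(a_j-n_j\mu)+2n_j\mu(1-\mu)$.

Since $D=J(\nu v'-h')$, equations (1) and (2) give (5). We also have
$$D/J=\nu\mu'(1-\mu')-(\nu+1)h'=(\nu+2)\kappa\Delta-\nu\Delta^2-(\nu+1)(h'-h),$$
which with (4) gives (6). The bracket in (6) equals $s_j-v-2(1-2\mu)(\bar a_j-\mu)/(\nu+2)$. This is at least $s_j-3/(\nu+1)$, and (7) follows as $|\kappa|\le1$.

Finally, (2) and (5) give $-D\le n_1Jv'$, that is, $\nu'\le\nu+n_1$. The series diverges because $Z/J\ge1/(\nu+1)$. ∎

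By (5), for fixed data, $\nu D$ extends continuously to $\nu=\infty$, jointly with $\mu\in[0,1]$. Its value there is
$$\Phi(\mu)=\sum_j(a_j-n_j\mu)^2-\frac1J\Big(\sum_j(a_j-n_j\mu)\Big)^2-n\mu(1-\mu). \tag{9}$$

*Proof of proposition 3.1.* (i) All the $p_j$ coincide, so (1) gives $\nu'=\nu+2$.

(ii) By symmetry, the line $\mu=1/2$ is invariant. On this line, (6) reads
$$4D=\frac{24\nu}{(\nu+2)(\nu+3)}-\frac{2\cdot999000}{(1000+\nu)(1001+\nu)}\cdot\frac{1664-\nu}{1665}.$$
This is negative near $\nu=0$. It is positive at $\nu=1$, where the first term equals $2$. It is negative at $\nu=10$, where the first term is below $1.6$ and the subtracted term is above $1.9$. It is positive at $\nu=1664$. Hence each of the intervals $(0,1)$, $(1,10)$ and $(10,1664)$ contains a fixed point.

On the same line, $4h'$ is the average of $(N^2-(a_j-b_j)^2)/(N(N+1))$ with $N=n_j+\nu$, and so increases with $\nu$. Thus $\nu'=4h'/(1-4h')$ increases with $\nu$. Orbits are therefore monotone and cannot cross a fixed point. The signs of $D$ at $1$ and $10$ give the result. ∎

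*Proof of proposition 3.2.* Here $M=L=\bar A$ and $H=\bar g$. By lemma A.1, $\mu_t$ tends monotonically to $\bar A$, so its increments are summable. By (4),
$$\big|h'-\bar g-(1-w_1)(h-\bar g)\big|\le|\Delta|.$$
It follows that $\sum_tw_1(\nu_t)|h_t-\bar g|<\infty$, and then that $h_t$ converges. Hence $\nu_t$ has a limit in $[0,\infty]$.

If this limit is finite, then $h_t\to\bar g$ and $\bar g<\bar A(1-\bar A)$, which gives the stated value. Conversely, suppose that $\bar g<\bar A(1-\bar A)$. Then $\Phi(\bar A)=Jn_1(n_1-1)(\bar A(1-\bar A)-\bar g)>0$. If $\nu_t$ tended to infinity, it would thus eventually decrease, which is absurd. ∎

## B Proof of theorem 3.4

Let $\eta$ be the largest of
$$|\bar A-\mu_*|,\qquad \frac1m\max_{k\le m}\Big|\sum_{j\le k}(\bar a_j-\mu_*)\Big|,\qquad \frac1m\max_{k\le m}\Big|\sum_{j\le k}(g_j-h_*)\Big|.$$
Hoeffding's inequality gives
$$P(\eta>x)\le6e^{-2mx^2},\qquad \mathbb E\eta^2\le C/m,\qquad \mathbb E\eta^4\le C/m^2. \tag{10}$$

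**Lemma B.1.** *Fix $B_2<\infty$, and let $\partial$ denote the derivative in $\nu$. For $0\le\nu\le B_2$, with constants depending only on $B_2$,*
$$cJ\le Z\le J,\qquad cm\le W\le m,\qquad |\partial Z|\le CJ,\qquad |\partial W|\le Cm,$$
$$|M-\bar A|+|\partial M|\le C\eta\omega,\qquad |L-\mu_*|+|H-h_*|+|\partial L|+|\partial H|\le C\eta.$$

*Proof.* The first line follows from the definitions. The weights $z_j$, $w_j$ and their derivatives are smooth functions of $(1/n_j,\nu)\in[0,1]\times[0,B_2]$. As $1/n_j$ is monotone, these sequences are bounded and have bounded total variation in $j$. Summation by parts therefore bounds $W(L-\mu_*)$, $W(H-h_*)$ and their derivatives by $C\eta m$. The same bound holds for
$$Z(M-\bar A)=\sum_{j\le m}\Big(z_j-\frac1{\nu+1}\Big)(\bar a_j-\bar A) \tag{11}$$
and its derivative. Identity (11) holds because $\sum_{j\le J}(\bar a_j-\bar A)=0$ and singletons have $z_j=1/(\nu+1)$. It remains to divide by $W$ or $Z$. ∎

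The next lemma limits the growth of $\nu$ in a single iteration.

**Lemma B.2.** *There is an event $\mathcal V$, determined by the counts and of probability at least $1-Ce^{-cJ}$, on which every $(\mu,\nu)\in\Theta$ satisfies*
$$v'\ge\frac{v_*}4\max\Big\{v,\frac1{(\nu+1)^2}\Big\},\qquad \nu'+1\le\frac1{v_*}\min\Big\{\frac{\nu+1}{\mu(1-\mu)},(\nu+1)^2\Big\}.$$

*Proof.* Let $k=\lceil J/2\rceil$ and $e=(\bar a_j-\mu_*)_{j\le k}$. Let $F\subset\mathbb R^k$ be spanned by $(1)_{j\le k}$ and $(1/n_j)_{j\le k}$, and fix an orthonormal basis of $F$. We have $\mathbb Ee_j^2\ge v_*$. By Hoeffding's inequality, with probability at least $1-Ce^{-cJ}$, we have $\|e\|^2\ge3v_*k/4$, and the squared inner product of $e$ with each basis vector is at most $v_*k/8$. Call this event $\mathcal V$. On it, $\mathrm{dist}(e,F)^2\ge v_*J/4$.

The vector with entries $(p_j-\mu')/z_j=\bar a_j-\mu-\Delta(1+\nu/n_j)$ belongs to $e+F$. Hence (2) gives
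$$v'\ge v_*z_k^2/4\ge v_*/(4(\nu+1)^2).$$
If $n_k\ge\nu$, then $z_k\ge1/2$, so that $v'\ge v_*/16\ge v_*v/4$. Otherwise, at least $J/2$ categories have $n_j<\nu$. For these, concavity gives $p_j(1-p_j)\ge\mu(1-\mu)/2$, so (2) yields $v'\ge v/8\ge v_*v/4$.

The bound on $\nu'$ follows from $\nu'+1\le1/(4v')$. ∎

We now prove the theorem. Define
$$B_1=\max\{B,12/v_*\},\qquad \delta=\frac{\min\{\mu_*,1-\mu_*\}}{2(B_1+1)},\qquad c_0=\frac{v_*\delta}8,\qquad B_2+1=\frac{(B_1+1)^2}{v_*}e^{3/c_0}.$$
We apply lemma B.1 with this $B_2$, and we work on $\mathcal E=\mathcal V\cap\{\eta\le\varepsilon\}$. Here $\varepsilon$ is a small number, fixed last in terms of $\mu_*,\nu_*,B$. Until then, constants do not depend on it. The probability bound follows from (10) and lemma B.2.

**Step 1: orbits stay bounded.** For small $\varepsilon$, we have $M(\nu)\in[\mu_*/2,(1+\mu_*)/2]$ whenever $\nu\le B_2$. By (4), $\mu_1\in[\delta,1-\delta]$, and $\mu_t$ stays in this interval as long as the earlier values of $\nu$ are at most $B_2$. Consider
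$$\Lambda=\log(\nu+1)+\frac3{c_0}|\mu-\bar A|.$$
If $\nu\le B_1$, lemma B.2 gives $\Lambda'\le\log(B_2+1)$. We claim that $\Lambda'\le\Lambda$ if $B_1\le\nu\le B_2$ and $\mu\in[\delta,1-\delta]$.

Put $d=M-\mu$. Lemma B.1 gives $\sum w_js_j\ge W(v_*+d^2-C\eta)$. The identity $z_j^2=w_j+z_j(1+z_j)/(n_j+\nu+1)$ and the Cauchy–Schwarz inequality give
$$\nu J\Delta^2\le\nu d^2\sum_jz_j^2\le\nu Wd^2+2Zd^2\le\nu Wd^2+2J|\Delta|.$$
For small $\varepsilon$, inequality (7) thus yields $D\ge(\nu+1)Wv_*/2-3J|\Delta|$. As $c_0/(\nu+1)\le v'\le1/4$, we obtain
$$\log\frac{\nu'+1}{\nu+1}\le\frac{-D}{J(\nu+1)v'}\le\frac3{c_0}|\Delta|-c\omega.$$
On the other hand, (4) gives $|\mu'-\bar A|+|\Delta|\le|\mu-\bar A|+2|M-\bar A|$. Therefore $\Lambda'-\Lambda\le C\varepsilon\omega-c\omega\le0$, as claimed.

By induction, $\Lambda_t\le\log(B_2+1)$ for all $t\ge1$. Hence $\nu_t\le B_2$ for all $t$.

**Step 2: orbits enter a small convex set.** Put $x=|\mu-\bar A|$ and $y=|h-h_*|$. For $\nu\le B_2$, equation (4) and lemma B.1 give
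$$h'-h_*=\Big(1-\frac WJ\Big)(h-h_*)+\kappa\,\frac{Z-W}J(\bar A-\mu)+O(\eta\omega).$$
Since $0\le W\le Z$ and $|\kappa|\le1$, we deduce
$$x'\le(1-Z/J)x+C\eta\omega,\qquad 2x'+y'\le(1-c\omega)(2x+y)+C\eta\omega. \tag{12}$$
For a large constant $C_1$, let
$$\mathcal B=\{(\mu,h):x\le C_1\varepsilon\omega,\ 2x+y\le C_1\varepsilon\}.$$
This set is compact and convex. For small $\varepsilon$, it lies in a fixed ball around $(\mu_*,h_*)$ on which $0<\nu<B$, and on which $\nu$ and $\kappa$ have bounded derivatives in $(\mu,h)$.

By (12), $\mathcal B$ is invariant. The same inequalities show that each orbit considered enters $\mathcal B$ within $C\log(1/(\varepsilon\omega))+C\omega^{-1}\log(1/\varepsilon)$ iterations.

**Step 3: contraction.** On $\mathcal B$, we have $M-\mu=O(\varepsilon\omega)$, while $H-h$ and $L-\mu$ are $O(\varepsilon)$. Differentiating (4) with the help of lemma B.1, we find
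$$\frac{\partial(\mu',h')}{\partial(\mu,h)}=\begin{pmatrix}1-Z/J&0\\-\kappa(Z-W)/J&1-W/J\end{pmatrix}+O(\varepsilon\omega).$$
For the norm $2|\mu|+|h|$, this matrix has operator norm at most
$$\max\{1-Z/(2J),\,1-W/J\}+C\varepsilon\omega.$$
We fix $\varepsilon$ so small that this is at most $1-c\omega$. The iteration is then a contraction of $\mathcal B$, and the entry time in step 2 is $O(1/\omega)$. Together with step 1, this proves (ii).

Any fixed point with $\nu\le B$ is a constant orbit, so (i) follows. Finally, (12) at the fixed point gives
$$|\hat\mu-\mu_*|+|\hat h-h_*|+|\hat\nu-\nu_*|\le C\eta, \tag{13}$$
and (10) completes the proof. ∎

For remark 3.5, note that $\mu_0=\bar A$ implies $x_t=O(\omega)$ for all $t$, by (12). Then $h_{t+1}-h_t=O(\omega)$ by (4).

## C Proof of theorem 3.6

Ratios of sums of the $z_j$, and the function $M$, extend continuously to $\nu\in[0,\infty]$. At $\nu=\infty$, one replaces $z_j$ by $n_j$. Put $Z_-=Z-z_1$ and $Z_m=\sum_{j\le m}z_j$. For $i<j$, the ratio $z_i/z_j$ is non-decreasing in $\nu$. Consequently,
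$$z_1/Z,\quad Z_m/Z\quad\text{and}\quad z_2/Z_-\quad\text{are non-decreasing in }\nu. \tag{14}$$

### Sufficiency

Assume that $R/\sqrt n\to\infty$, and fix $\tau>0$. We find a constant $B>\nu_*$ such that, with probability at least $1-2\tau-o(1)$, every orbit has $\limsup\nu_t<B$. Theorem 3.4 then gives $P(\mathcal U)\to1$.

Passing to subsequences, we may assume that $n_1>\sqrt m$ for all the designs, or that $n_1\le\sqrt m$ for all of them.

**Step 1: a good event.** Suppose first that $n_1>\sqrt m$. There is a positive $\theta\le\min\{\mu_*,1-\mu_*\}/2$ such that, with probability at least $1-\tau-o(1)$,
$$|\bar a_1-\mu_*|\ge\theta,\qquad |\bar a_1-\bar a_2|\ge\theta, \tag{15}$$
$$\theta\le M(\nu)\le1-\theta\quad\text{for all }\nu\in[0,\infty]. \tag{16}$$
Indeed, $\bar a_1-\pi_1\to0$ in probability, and $\pi_1$ has no atoms and is independent of $\bar a_2$. This gives (15).

For (16), note that $M(\nu)$ is a convex combination of the averages $k^{-1}\sum_{j\le k}\bar a_j$. By Hoeffding's inequality, those with $k\ge K_0$ are all close to $\mu_*$ with high probability, for a large constant $K_0$. Those with $k<K_0$ lie between $\bar a_1/K_0$ and $1-(1-\bar a_1)/K_0$, and $0<\pi_1<1$ almost surely.

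If instead $n_1\le\sqrt m$, we set $\theta=\min\{\mu_*,1-\mu_*\}/2$.

In both cases, put $Q=2/(v_*\theta)$ and $B=\max\{24Q/v_*,\nu_*+1\}$. Choose $\varepsilon\in(0,\theta/4]$ with
$$4\varepsilon+12Q\varepsilon+144Q^2\varepsilon^2\le3v_*/8. \tag{17}$$
By Hoeffding's inequality and a union bound, there is an integer $K\ge1/\varepsilon$ such that, with probability at least $1-\tau$,
$$\Big|\sum_{j\le k}(\bar a_j-\mu_*)\Big|\le\varepsilon k\quad(K\le k\le J),\qquad \Big|\sum_{j\le k}(g_j-h_*)\Big|\le\varepsilon k\quad(K\le k\le m). \tag{18}$$
When $n_1\le\sqrt m$, (3) and (18) give $|M-\mu_*|\le\varepsilon+Kz_1/Z\le\varepsilon+Kn_1/J$. So (16) holds in this case too, for large $m$.

We work on these events and on $\mathcal V$. From now on, constants may depend on $\theta$, $\varepsilon$ and $K$.

**Step 2: reduction to an inequality.** Suppose that some orbit has $\bar\nu=\limsup\nu_t\in[B,\infty]$. Let $I$ be the compact interval $M([0,\bar\nu])$. By (4), $\mu_{t+1}$ is a convex combination of $\mu_t$ and $M(\nu_t)$, and the weights on $M(\nu_t)$ have a divergent sum. Since $\mathrm{dist}(M(\nu_t),I)\to0$, it follows that $\mathrm{dist}(\mu_t,I)\to0$.

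Call a finite $\nu$ *admissible* in either of two cases:

- $\bar\nu<\infty$ and $(\bar\nu+1)/Q\le\nu+1\le\bar\nu+1$;
- $\bar\nu=\infty$ and $\nu\ge\max\{n_1,B\}$.

An admissible $\nu$ satisfies $\nu+1\ge24/v_*$. Moreover, any ratio of two sums of the $z_j$ changes by a factor at most $Q$ between $\nu$ and $\bar\nu$. In the first case this holds because $z_j(\bar\nu)/z_j(\nu)\in[1/Q,1]$, and in the second because $\nu z_j/n_j\in[1/2,1]$.

We shall prove that, once $m$ and $R^2/n_1$ exceed constants that do not depend on the orbit,
$$D\ge z_1\qquad\text{for all }\mu\in I\text{ and all admissible }\nu. \tag{19}$$
This leads to a contradiction, as follows.

If $\bar\nu<\infty$, take a subsequence along which $\nu_{t+1}\to\bar\nu$ and $(\mu_t,\nu_t)\to(\mu,\nu)\in I\times[0,\bar\nu]$. Lemma B.2 and (16) give $\bar\nu+1\le Q(\nu+1)$, so $\nu$ is admissible. By continuity, $\nu'=\bar\nu\ge\nu$ at this point, which contradicts (19).

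If $\bar\nu=\infty$, then (19) gives $\Phi\ge n_1$ on $I$. Hence $D>0$ when $\mu$ is near $I$ and $\nu$ is large. Together with $\nu'\le\nu+n_1$, this makes the orbit bounded, which is again a contradiction.

**Step 3: a lower bound for $D$.** Fix $\mu\in I$ and an admissible $\nu$. Put
$$Z^\circ=\sum_{j\le m}z_{\max(j,K)},\qquad W^\circ=\sum_{j\le m}w_{\max(j,K)},\qquad S=\sum_{j=1}^2z_j^2(\bar a_j-\mu)^2,\qquad u=\min\{z_1,Z_-\}.$$
For $j\le m$, we have $z_j\le(\nu+3)w_j$, $z_j^2\le3w_j$ and $w_j\ge2/((\nu+2)(\nu+3))$. Therefore
$$Z^\circ\le3(\nu+1)W^\circ,\qquad (Z^\circ)^2\le3mW^\circ,\qquad W^\circ\ge\frac m{3(\nu+1)^2},\qquad W\le W^\circ+Kz_1. \tag{20}$$

We first bound $\Delta$. By (3), (11) and (18), we have $|M-\bar A|\le r$ on $[0,\infty]$, where $r=(2\varepsilon Z_m+Kz_1)/Z$. By (14), $r$ is non-decreasing. Since $\mu$ and $M(\nu)$ both lie in $I$,
$$J|\Delta|=Z|M(\nu)-\mu|\le2Zr(\bar\nu)\le2QZr(\nu)\le4Q(\varepsilon Z^\circ+Kz_1). \tag{21}$$
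We also have $J|\Delta|=|\sum_jz_j(\bar a_j-\mu)|\le\sqrt S+Z_-$. Use (21) when $u=z_1$, and this last bound otherwise. In both cases $J|\Delta|\le4Q(\varepsilon Z^\circ+Ku)+\sqrt S$, and so, by (20),
$$J\Delta^2\le144Q^2\varepsilon^2W^\circ+(Cu^2+3S)/J. \tag{22}$$

We next bound $\sum w_js_j$. By (18), $\sum_{j\le k}s_j\ge k(v_*-2\varepsilon)$ for $K\le k\le m$. Summation by parts gives
$$\sum_{j\le m}w_{\max(j,K)}s_j\ge(v_*-2\varepsilon)W^\circ.$$
For the remaining terms, we use the second expression for $s_j$ and the bound $w_j/(n_j-1)\le z_1/(\nu+1)$. Keeping only the squares with $j=1,2$, we get
$$\sum_{j<K}(w_j-w_K)s_j\ge\frac S3-2w_K-\frac{Kz_1}{\nu+1}.$$
As $w_K\le W^\circ/K\le\varepsilon W^\circ$, we conclude that
$$\sum_{j\le m}w_js_j\ge(v_*-4\varepsilon)W^\circ+\frac S3-\frac{Kz_1}{\nu+1}. \tag{23}$$

We insert (20)–(23) into (7), and use (17) together with $3\le(\nu+1)v_*/8$. For $J\ge36$, this gives
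$$D\ge(\nu+1)\Big(\frac{v_*}2W^\circ+\frac S4-\frac{Cu^2}J\Big)-Cz_1. \tag{24}$$

**Step 4: the case $\min\{\nu,n_1\}\le\sqrt m$.** Here $(\nu+1)z_1\le\min\{n_1,\nu+1\}\le2\sqrt m$. Hence $(\nu+1)u^2/J\le2z_1$, and (20) gives $(\nu+1)W^\circ\ge\sqrt m\,z_1/6$. By (24), $D\ge(c\sqrt m-C)z_1$, which proves (19).

**Step 5: the case $\min\{\nu,n_1\}>\sqrt m$.** Now (15) is available. We claim that $S\ge cu^2$. Put $c_1=\theta/(4KQ)$.

If $z_2\ge c_1Z_-$, then $S\ge z_2^2\theta^2/2\ge cu^2$.

Otherwise, admissibility and (14) give $z_2/Z_-\le Qc_1$ throughout $[0,\bar\nu]$. Let $M_-=\sum_{j\ge2}z_j\bar a_j/Z_-$. By (18), $|\sum_{2\le j\le k}(\bar a_j-\mu_*)|\le\varepsilon(k-1)+K$ for all $k$. So (3) gives
$$|M_--\mu_*|\le\varepsilon+KQc_1\le\theta/2\quad\text{on }[0,\bar\nu].$$
We have $\bar a_1-M=(Z_-/Z)(\bar a_1-M_-)$, and $Z_-/Z$ is non-increasing. Since $\mu$ is a value of $M$ on $[0,\bar\nu]$, it follows from (15) that
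$$|\bar a_1-\mu|\ge\frac\theta2\,\frac{Z_-}Z(\bar\nu)\ge\frac\theta{2Q}\,\frac{Z_-}Z(\nu).$$
As $z_1Z_-/Z\ge u/2$, the claim follows.

For large $J$, inequality (24) now gives $D\ge c\nu u^2-Cz_1$. We have $\nu z_1\ge\sqrt m/2$ and $z_1\le\min\{1,n_1/\nu\}$. We also have $Z_-\ge R/(R+\nu)\ge\frac12\min\{1,R/\nu\}$. Together, these give
$$\frac{\nu u^2}{z_1}\ge\frac14\min\Big\{\sqrt m,\frac{R^2}{n_1}\Big\}\longrightarrow\infty.$$
This proves (19), and with it sufficiency.

### Necessity

Let $\bar y=\sum_ja_j/n=M(\infty)$ and $T=\sum_j(a_j-n_j\bar y)^2$. By (9),
$$\Phi(\bar y)=T-n\bar y(1-\bar y).$$
Up to normalisation, this is the dispersion statistic of Tarone (1979).

Suppose that $\Phi(\bar y)<0$, so that $0<\bar y<1$. Choose a compact interval $I_0\subset(0,1)$ with $\bar y$ in its interior, and a number $B_0>0$, such that $D<0$ and $M(\nu)\in I_0$ on $I_0\times[B_0,\infty)$. By (4), this region is invariant, and $\nu_t$ increases along its orbits. A finite limit would force $D=0$ at a point of the region. Hence $\nu_t\to\infty$ from every point of the region, and $\mathcal U$ fails.

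It remains to estimate $P(\Phi(\bar y)<0)$. Since the residuals $a_j-n_j\bar y$ sum to zero,
$$T=\Big(\sum_{j\ge2}(a_j-n_j\bar y)\Big)^2+\sum_{j\ge2}(a_j-n_j\bar y)^2\le2R^2. \tag{25}$$
If $R/\sqrt n\to0$, then $T/n\to0$, while $\bar y-\pi_1\to0$ in probability. Thus $P(\Phi(\bar y)<0)\to1$, which is the last assertion of the theorem.

Now suppose only that $R^2\le C_0n$ along a subsequence. Then $R\to\infty$, $n_1\to\infty$ and $R/n\to0$. Fix $\gamma>0$ and an integer $k\ge2$. Let $\mathcal G$ be the event that $|\pi_j-\mu_*|\le\gamma$ for all $j\le k$. Its probability is positive and does not depend on the design once $J\ge k$.

Write $\mathbb E_{\mathcal G}$ for expectation given $\mathcal G$, and put $\xi_j=a_j-n_j\mu_*$. These variables are independent given $\mathcal G$.

- For $2\le j\le k$, we have $|\mathbb E_{\mathcal G}\xi_j|\le\gamma n_j$ and $\mathbb E_{\mathcal G}\xi_j^2\le\gamma^2n_j^2+n_j$.
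- For $j>k$, we have $\mathbb E_{\mathcal G}\xi_j=0$ and $\mathbb E_{\mathcal G}\xi_j^2\le n_j^2\le n_jR/k$.

Moreover, $|\bar y-\mu_*|\le|\bar a_1-\mu_*|+R/n$, so that $\mathbb E_{\mathcal G}(\bar y-\mu_*)^2\le2\gamma^2+o(1)$. By (25),
$$T\le2\Big(\sum_{j\ge2}\xi_j\Big)^2+2\sum_{j\ge2}\xi_j^2+4R^2(\bar y-\mu_*)^2.$$
Hence $\mathbb E_{\mathcal G}T/n\le CC_0(\gamma^2+1/k)+o(1)$. For small $\gamma$ and large $k$, we therefore have, eventually,
$$\mathbb E_{\mathcal G}\big[T/n+|\bar y-\mu_*|\big]\le\mu_*(1-\mu_*)/2.$$
By Markov's inequality, with conditional probability at least $1/2$,
$$T/n<\mu_*(1-\mu_*)-|\bar y-\mu_*|\le\bar y(1-\bar y).$$
Thus $P(\mathcal U)\le1-P(\mathcal G)/2$ eventually along the subsequence. ∎

## D Proof of theorem 4.1

In this section, $z_j$, $w_j$, $Z$ and $W$ are evaluated at $\nu_*$.

**(i)** With their coefficients held fixed, $\tilde\mu$ and $\tilde h$ are quadratic unbiased estimators of $\mu$ and $h$. We use the classical covariance criterion for minimum variance. Define the centred functions
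$$f_1(\pi)=\pi-\mu_*,\qquad f_2(\pi)=\pi(1-\pi)-h_*-\kappa_*(\pi-\mu_*),$$
and put $T_i=\sum_j\mathbb E[f_i(\pi_j)\mid a_j]$. Identity (8) at the true parameters gives
$$T_1=Z(\tilde\mu-\mu_*),\qquad T_2=W\big[\tilde h-h_*-\kappa_*(\tilde\mu-\mu_*)\big]. \tag{26}$$

Let $U$ be a quadratic unbiased estimator of zero. Under any prior, the mean of $U$ is a polynomial in the first two moments of that prior. This polynomial vanishes on the open set of beta moments, and hence identically.

In particular, $U$ has mean zero under the prior $(1+\epsilon f_i)\,dG$ for all small $\epsilon$. Differentiating at $\epsilon=0$ gives
$$0=\sum_j\mathbb E[Uf_i(\pi_j)]=\mathbb E[UT_i].$$
By (26), $\tilde\ell$ is uncorrelated with every such $U$. It therefore has minimum variance.

To compute this variance, observe that the conditional expectation of $\mathbb E[f_i(\pi_j)\mid a_j]$ given $\pi_j$ is $z_jf_1(\pi_j)$ for $i=1$, and $w_jf_2(\pi_j)$ for $i=2$. Hence $\mathrm{Var}\,T_1=Zv_*$ and $\mathrm{Var}\,T_2=W\rho_*$. The covariance of $T_1$ and $T_2$ equals both $Z\,\mathbb E[f_1f_2]$ and $W\,\mathbb E[f_1f_2]$, so it vanishes because $W<Z$. The formula for $V$ follows from (26).

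**(ii)** Since $Z\le J$, $W\le m\le J$ and $\rho_*>0$, we have
$$V\ge c(\lambda_1^2/J+\lambda_2^2/m). \tag{27}$$
By (4), the fixed point satisfies
$$\hat\mu=M(\hat\nu),\qquad \hat h=H(\hat\nu)+\hat\kappa\big(M(\hat\nu)-L(\hat\nu)\big),$$
where $\hat\kappa$ is the value of $\kappa$ at $(\hat\mu,\hat\nu)$. These are the formulas for $\tilde\mu$ and $\tilde h$, with estimated coefficients.

On $\mathcal E$, (13) gives $|\hat\nu-\nu_*|+|\hat\kappa-\kappa_*|\le C\eta$. By lemma B.1, $\partial M=O(\eta\omega)$, while $\partial H$, $\partial L$ and $M-L$ are $O(\eta)$. Hence
$$|\hat\mu-\tilde\mu|\le C\eta^2\omega,\qquad |\hat h-\tilde h|\le C\eta^2.$$
By (10) and (27),
$$\mathbb E\big[\mathbf 1_{\mathcal E}(\hat\ell-\tilde\ell)^2\big]\le C(\lambda_1^2/J^2+\lambda_2^2/m^2)\le CV/m.$$
The second inequality of (ii) follows by the triangle inequality in $L^2$.

The variable $\tilde\ell-\ell_*$ is a sum of independent centred terms. Each is bounded by $C(|\lambda_1|/J+|\lambda_2|/m)\le C\sqrt{V/m}$. Lindeberg's theorem thus applies to $\tilde\ell$. The bound just proved and $P(\mathcal E)\to1$ transfer the normal limit to $\hat\ell$.

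**(iii)** Let $\pi_j^*$ be the value of $p_j$ at $(\mu_*,\nu_*)$. It is the posterior mean of $\pi_j$, so it minimises the mean squared error. That minimum is $(1-z_j)v_*=h_*/(n_j+\nu_*)$.

The expression $p_j=\bar a_j+\nu(\mu-\bar a_j)/(n_j+\nu)$ and (13) give $|\hat\pi_j-\pi_j^*|\le C\eta/n_j$ on $\mathcal E$. Since $\mathcal E$ and $\hat\pi_j$ are determined by the counts,
$$\mathbb E\big[\mathbf 1_{\mathcal E}(\hat\pi_j-\pi_j)^2\big]=\mathbb E\big[\mathbf 1_{\mathcal E}(\pi_j^*-\pi_j)^2\big]+\mathbb E\big[\mathbf 1_{\mathcal E}(\hat\pi_j-\pi_j^*)^2\big]\le\frac{h_*}{n_j+\nu_*}+\frac C{mn_j^2}.$$
This gives the stated bound, because $n_j+\nu_*\le(1+\nu_*)n_j$. ∎
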